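# A Short Correctness Proof for Extracting $\mathcal M_2$ Proofs from Twelf Totality Checking without Contexts or Lemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

Twelf establishes a meta-theorem about an LF specification by checking that a logic program is total, but the check leaves no proof object behind. For programs that use neither context definitions nor lemmas, Wang and Nadathur gave an algorithm that turns a successful check into a proof in the logic $\mathcal M_2$. We give a shorter proof that their algorithm is correct. We treat input and output coverage as one notion, a splitting tree over a context of fixed variables, and translate each clause under an arbitrary substitution. No $\mathcal M_2$ proof then has to be instantiated or renamed, and termination needs no separate pass. We read output freshness, output splitting and the case rule as the original proof uses them. For the first two, examples show that the literal wording would make the theorem false.

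## 1. Introduction

The Edinburgh Logical Framework (LF) represents the judgments of a formal system by dependent types [5]. The Twelf system runs LF signatures as logic programs. If the arguments of a type family are divided into inputs and outputs, then totality of the resulting program is a meta-theorem of the form $\forall\exists$. Twelf verifies totality by checking modes, termination, input coverage and output coverage [7, 10].

A meta-theorem of this form can also be derived in the logic $\mathcal M_2$ [8, 9], and the derivation can be checked independently. Wang and Nadathur [11] connected the two approaches for programs without context definitions (regular worlds) or lemmas. Their algorithm converts a successful totality check into an $\mathcal M_2$ proof, and their main theorem says that the result is valid.

Their argument, the only one we know of, has twelve lemmas and an appendix. It relates input coverage goals and output coverage goals to sequents separately, and builds a generic proof for each clause. It then shows by induction on derivations that these proofs survive renaming and instantiation. Finally, it revisits the assembled proof term to establish termination.

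This paper proves the same theorem, about the same algorithm, from three short lemmas. There are three simplifications.

1. Both kinds of coverage produce a splitting tree over a context of fixed variables, which is empty for input coverage. One lemma translates both.
2. A clause is translated under a substitution for the variables bound so far. Matching at a leaf just extends that substitution, so finished proofs are never transformed.
3. The goal of each sequent displays the current inputs. Termination can therefore be checked when a recursive call is emitted.

Three points in [11] are worded differently from the way its proof uses them, and we follow the use. Two concern output coverage, where the literal wording admits programs that are not total (Section 3.4). The third is a condition on the arrangement of the context in the case rule. Remark 8 shows that this condition also holds when unifiers have the usual form.

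The algorithm is Wang and Nadathur's, and several ingredients come from other work. Splitting is due to Coquand [1] and, for LF, to Schürmann and Pfenning [10]. Goguen, McBride and McKinna [4] translate splitting trees into explicit terms in another type theory. Lemma 4 corresponds to the central step of the appendix of [11]. Our proof of it spells out the standard fact that equalizers are stable under pullback; see [3] for unifiers as equalizers and [2] for pullbacks in coverage. Quantifying over a substitution to carry an induction is familiar from logical relations. Our contribution is an arrangement in which these ingredients suffice.

Section 2 fixes notation for LF. Sections 3 and 4 describe totality checking and $\mathcal M_2$. Section 5 contains the algorithm and its correctness proof, and Section 6 concludes.

## 2. The Edinburgh Logical Framework

We fix a valid signature $\Sigma$. Expressions are identified up to $\beta\eta$-conversion, and contexts up to permutations that respect dependencies. Variables are renamed apart whenever contexts are combined. From the theory of LF we use only that typing is preserved by weakening, permutation and substitution [5].

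### 2.1 Substitutions

The judgment $\Gamma\vdash\sigma:\Lambda$ says that $\sigma$ is a tuple of objects, well typed in $\Gamma$, for the variables declared in $\Lambda$. The types in $\Lambda$ may mention variables of $\Gamma$, and $\sigma$ leaves these alone. We write $t[\sigma]$ for the application of $\sigma$ to an expression, context or tuple $t$. Thus $\sigma[\theta]$ is a composition, and $(\theta,\sigma)$ is a concatenation. A context written as an argument stands for the tuple of its variables.

Suppose that $\Gamma\vdash\theta:\Psi$ and $\Psi,\Phi'\vdash\sigma:\Phi$. Then, for every $t$ in the context $\Psi,\Phi$,

$$\Gamma,\Phi'[\theta]\vdash\sigma[\theta]:\Phi[\theta]
\qquad\text{and}\qquad
t[\sigma][\theta]=t[\theta,\sigma[\theta]]=t[\theta][\sigma[\theta]].\tag{1}$$

The equations hold because all three substitutions agree on each variable of $\Psi,\Phi$.

### 2.2 Unification

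Let $E$ be a finite set of equations in a context $\Lambda$. A *unifier* of $E$ is a substitution $\Omega\vdash u:\Lambda$, for any $\Omega$, that equates the two sides of each equation. A substitution $\Lambda'\vdash\mu:\Lambda$ is a *most general unifier* (mgu) if the unifiers of $E$ are exactly its instances $\mu[\gamma]$, where $\Omega\vdash\gamma:\Lambda'$.

For a variable $x$ of atomic type $A$ and a constant $k:\Pi\Gamma_k.A_k$ with $A_k$ atomic, we put

$$E_k(x{:}A)=\{A=A_k,\ \ x=k\,\Gamma_k\}.$$

## 3. Totality Checking in Twelf

Fix a family $a:\Pi\Gamma^I.\Pi\Gamma^O.\mathsf{type}$ with inputs $\Gamma^I$ and outputs $\Gamma^O$. In the absence of contexts and lemmas, its clauses have the form

$$c:\Pi\Theta.\ A_m\to\cdots\to A_1\to A_0,\qquad A_i=a\,I_i\,O_i .$$

Here $A_0$ is the head, and $A_1,\dots,A_m$ are the premises in order of execution. The tuples $I_i$ and $O_i$ are the input and output arguments, and $\Theta$ declares the variables of the clause. The *variables of* an expression include those on which their types depend. We use three families of subcontexts of $\Theta$:

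- $\Theta_i$ consists of the variables of $I_0,A_1,\dots,A_i$, for $0\le i\le m$;
- $\Psi_i$ consists of the variables of $I_i$, for $1\le i\le m$;
- $\Xi_i$ consists of the variables of $A_i$ outside $\Psi_i$, for $1\le i\le m$.

We now record what each check supplies.

### 3.1 Mode Checking

Mode checking verifies that each variable in the inputs of a premise has a strict occurrence in the inputs of the head or the outputs of an earlier premise. It verifies the same for the outputs of the head, with all premises counted as earlier. We need only the following consequence.

**(M)** For every clause, $\Psi_i\subseteq\Theta_{i-1}$ for $1\le i\le m$, and $\Theta_m=\Theta$.

### 3.2 Termination Checking

The totality declaration selects an ordering $<$ on input tuples. It is the subterm ordering [7] on one argument, or a lexicographic or simultaneous extension of it. The check establishes the following.

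**(T)** For every clause, $I_i<I_0$ for $1\le i\le m$.

The only property of the ordering that we use is

$$N<N'\quad\text{implies}\quad N[\theta]<N'[\theta].\tag{2}$$

To see this, recall that a subterm comparison is derived from $\beta\eta$-equalities by two kinds of step. One passes to an argument of a term headed by a constant or parameter. The other opens an abstraction, with a parameter or, where the type families involved permit, with an arbitrary term. A substitution changes no constant, parameter or head of a type, and it commutes with opening abstractions. It therefore sends each step to a step of the same kind. Lexicographic and simultaneous comparisons are conjunctions and disjunctions of subterm comparisons and equalities, so (2) holds for them too.

### 3.3 Input and Output Coverage Checking

Both coverage checks refine a tuple of variables by case distinctions until it matches a pattern. We describe them together.

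**Definition 1.** Let $\Psi,\Phi_0$ be a valid context. A *splitting tree for $\Phi_0$ over $\Psi$* is a finite tree whose nodes are pairs $(\Phi;s)$ with $\Psi,\Phi\vdash s:\Phi_0$. Its root is $(\Phi_0;\mathrm{id})$. Each node is designated either a *leaf* or a *split*.

At a split, $\Phi=\Phi_1,x{:}A,\Phi_2$ with $A$ atomic. For each constant $k$, the problem $E_k(x{:}A)$ in the context $\Psi,\Phi_1,x{:}A,\Gamma_k$ satisfies one of two conditions:

- it has no unifier, and $k$ contributes no child; or
- it has an mgu $(\mathrm{id}_\Psi,\sigma_k)$ with $\Psi,\Phi_k\vdash\sigma_k:(\Phi_1,x{:}A,\Gamma_k)$, and $k$ contributes the child $(\Phi_k,\Phi_2[\sigma_k];\ s[\sigma_k])$.

A split may have no children, and it does not then count as a leaf. Successful coverage checking supplies the following.

**(I)** There is a splitting tree $T$ for $\Gamma^I$ over the empty context. Each leaf $(\Phi;s)$ carries a clause $c$ and a substitution $\Phi\vdash\tau:\Theta_0$ with $s=I_0[\tau]$, where $\Theta_0$ and $I_0$ belong to $c$.

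**(O)** For every clause and every $1\le i\le m$, there is a splitting tree $T_i$ for $\Gamma^O[I_i]$ over $\Psi_i$. Each leaf $(\Phi;s)$ carries a substitution $\Psi_i,\Phi\vdash\tau:\Xi_i$ with $s=O_i[\tau]$.

**(F)** For every clause and every $1\le i\le m$, the context $\Xi_i$ is disjoint from $\Theta_{i-1}$.

Condition (F) is output freshness. Together with (M), it gives $\Theta_i=\Theta_{i-1},\Xi_i$.

Condition (I) is input coverage as in [11], with the coverage goal $\Phi\vdash a\,s$ written as $(\Phi;s)$. Condition (O) is slightly more liberal than output coverage in [11], in two respects. There, a split instantiates no variable of the goal except $x$, so in particular it fixes $\Psi_i$. Also, a leaf $a\,I_i\,s$ must turn into $A_i$ under a renaming. That renaming fixes $\Psi_i$, since it leaves $I_i$ unchanged, and its inverse serves as $\tau$.

**Definition 2.** The family $a$ is *totality checked without contexts and lemmas* if its clauses have the form above and (M), (T), (I), (O) and (F) hold. The trees and the data at their leaves are the input to proof generation.

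### 3.4 Two Points of Interpretation

The proof in [11] relies on (F) when it extends the context by the output variables of each premise. It relies on the dichotomy in Definition 1 when it identifies an output split with a case rule. The definitions printed there demand less, and the next example shows that they demand too little.

**Example 3.** Let $\mathsf{nat}$ have constructors $\mathsf z$ and $\mathsf s$. We write clauses with reversed arrows and implicit quantifiers.

(a) The printed freshness condition compares the output variables of a premise only with the input variables of that premise. Take $a:\mathsf{nat}\to\mathsf{nat}\to\mathsf{nat}\to\mathsf{type}$ with mode $(+,+,-)$ and clauses

$$a\ \mathsf z\ Y\ \mathsf z,\qquad\qquad a\ (\mathsf s\,X)\ Y\ \mathsf z\ \leftarrow\ a\ X\ \mathsf z\ Y.$$

This program meets that condition and passes the other checks. Yet the inputs $\mathsf s\,\mathsf z,\ \mathsf s\,\mathsf z$ have no output, since $a\ \mathsf z\ \mathsf z\ (\mathsf s\,\mathsf z)$ is uninhabited.

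(b) The printed definition of output splitting discards a constant $k$ whenever $A$ is not an instance of $A_k$, even if the two types unify. Declare $p:\mathsf{nat}\to\mathsf{type}$, $u:\Pi K{:}\mathsf{nat}.\,p\,K$ and $v:p\,\mathsf z$. Take $a:\mathsf{nat}\to\Pi K{:}\mathsf{nat}.\,p\,K\to\mathsf{type}$ with mode $(+,-,-)$ and clauses

$$a\ \mathsf z\ \mathsf z\ v,\qquad\qquad a\ (\mathsf s\,X)\ \mathsf z\ v\ \leftarrow\ a\ X\ K\ (u\,K).$$

Splitting $x:p\,K$ in this way discards $v$, so the premise is accepted. Yet the input $\mathsf s\,\mathsf z$ has no output, since $a\ \mathsf z\ K\ (u\,K)$ is uninhabited for every $K$.

If $\forall\Gamma_1.\exists\Gamma_2.\top$ is provable in $\mathcal M_2$, then every closed substitution for $\Gamma_1$ extends to a closed substitution for $\Gamma_1,\Gamma_2$ [8]. So neither of these totality assertions has an $\mathcal M_2$ proof.

## 4. Explicit Proofs for Meta-Theorems

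Formulas of $\mathcal M_2$ have the form $\forall\Gamma_1.\exists\Gamma_2.\top$, with empty quantifiers omitted. A sequent $\Gamma;\Delta\longrightarrow P\in H$ consists of an LF context, a list of assumptions, a proof term and a goal. The totality assertion for $a$ is

$$F=\forall\Gamma^I.\,G(\Gamma^I),\qquad\text{where}\qquad G(\rho)=\exists\Gamma^O[\rho].\,\exists D{:}\,a\,\rho\,\Gamma^O.\,\top .$$

Note that $F$ is closed, that $G(\rho)[\sigma]=G(\rho[\sigma])$, and that $\rho$ can be read off from $G(\rho)$.

### 4.1 The Quantifier Rules

$$\frac{\Gamma,\Gamma_1;\Delta\longrightarrow P\in H}{\Gamma;\Delta\longrightarrow\Lambda\Gamma_1.P\in\forall\Gamma_1.H}\ \forall R
\qquad\qquad
\frac{\Gamma\vdash\sigma:\Gamma_1}{\Gamma;\Delta\longrightarrow\langle\sigma\rangle\in\exists\Gamma_1.\top}\ \exists R$$

$$\frac{(f\in\forall\Gamma_1.H_1)\text{ in }\Delta\qquad\Gamma\vdash\sigma:\Gamma_1\qquad\Gamma;\Delta,y\in H_1[\sigma]\longrightarrow P\in H}{\Gamma;\Delta\longrightarrow\mathsf{let}\ y=f\,\sigma\ \mathsf{in}\ P\in H}\ \forall L$$

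$$\frac{(y\in\exists\Gamma_1.\top)\text{ in }\Delta\qquad\Gamma,\Gamma_1;\Delta\longrightarrow P\in H}{\Gamma;\Delta\longrightarrow\mathsf{split}\ y\ \mathsf{as}\ \langle\Gamma_1\rangle\ \mathsf{in}\ P\in H}\ \exists L$$

### 4.2 Case Analysis

Let $A$ be atomic, and suppose that every $E_k(x{:}A)$ either has no unifier or has an mgu $\Gamma'_k\vdash\mu_k:(\Gamma_1,x{:}A,\Gamma_k)$. The case rule has one premise for each constant of the second kind:

$$\frac{\bigl\{\ \Gamma'_k,\Gamma_2[\mu_k];\ \Delta[\mu_k]\longrightarrow Q_k\in H[\mu_k]\ \bigr\}_k}{\Gamma_1,x{:}A,\Gamma_2;\ \Delta\longrightarrow\mathsf{case}\ x\ \mathsf{of}\ \{(k\,\Gamma_k)[\mu_k]\mapsto Q_k\}_k\in H}\ \mathsf{case}$$

As in the proofs of [11], the prefix $\Gamma_1$ need not be minimal. Remark 8 returns to this point.

### 4.3 Recursion

$$\frac{\Gamma;\Delta,f\in H\longrightarrow P\in H}{\Gamma;\Delta\longrightarrow\mu f{\in}H.\,P\in H}\ \mathsf{recur}$$

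This rule requires the proof term to terminate in $f$ [8]. For a term $\mu f{\in}F.\,\Lambda\Gamma^I.\,Q$, the requirement, as spelled out in [11], is that every call $f\,N$ in $Q$ satisfy $N<\rho$. Here $\rho$ results from applying to the tuple $\Gamma^I$ the unifiers of the case rules on the path to the call.

Call a derivation with goal $G(\rho)$ *decreasing* if it uses only $\forall L$, $\exists L$, $\exists R$ and $\mathsf{case}$, and every $\forall L$ step with witness $N$ and goal $G(\rho')$ has $N<\rho'$. The left rules preserve the goal, and $\mathsf{case}$ applies its unifier to it. So, in such a derivation with final goal $G(\Gamma^I)$, the goal at each call is $G(\rho)$ for exactly the $\rho$ in the requirement. Hence:

$(\ast)$ If $\Gamma^I;\,f\in F\longrightarrow Q\in G(\Gamma^I)$ has a decreasing derivation, then $\mu f{\in}F.\,\Lambda\Gamma^I.\,Q$ terminates in $f$.

## 5. Explicit Proofs from Totality Checking

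Throughout this section, $a$ is totality checked in the sense of Definition 2.

### 5.1 The Proof Generation Algorithm

Let $S$ be a splitting tree over $\Psi$, and let $\theta$ be a substitution whose domain includes $\Psi$. We write $S[\theta]\{\ell\mapsto Q_\ell\}$ for the nested case expression that has the splits of $S$, with $\theta$ applied to their contexts and unifiers, and that has $Q_\ell$ at each leaf $\ell$. We refer to leaves by the data they carry.

For a clause $c$ and a substitution $\theta$ for $\Theta_i$, define $P^c_i(\theta)$ by downward recursion on $i$:

$$\begin{aligned}
P^c_m(\theta)&=\langle\,O_0[\theta],\ c\,\theta\,D_m\cdots D_1\,\rangle,\\[2pt]
P^c_{i-1}(\theta)&=\mathsf{let}\ y=f\,(I_i[\theta])\ \mathsf{in}\ \mathsf{split}\ y\ \mathsf{as}\ \langle\Gamma^O,D_i\rangle\ \mathsf{in}\ T_i[\theta]\{\tau\mapsto P^c_i(\theta,\tau[\theta])\}.
\end{aligned}$$

The generated proof term is

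$$P=\mu f{\in}F.\ \Lambda\Gamma^I.\ T\{(c,\tau)\mapsto P^c_0(\tau)\}.$$

This is the algorithm of [11] with its instantiations carried out. That algorithm builds $P^c_i(\mathrm{id})$ and places an instance of it at each leaf, obtained by applying the matching substitution to its contexts, witnesses and unifiers. The two defining equations commute with substitution, so $P^c_i(\mathrm{id})[\theta]=P^c_i(\theta)$ by downward induction on $i$. The two descriptions therefore give the same term, up to the names of bound variables.

### 5.2 Case Analysis Steps

We first show that a unifier which fixes $\Psi$ remains most general after any substitution for $\Psi$.

**Lemma 4.** Let $E$ be a unification problem in $\Psi,\Lambda$, and let $\Gamma\vdash\theta:\Psi$. Regard $E[\theta]$ as a problem in $\Gamma,\Lambda[\theta]$.

1. If $E$ has no unifier, then $E[\theta]$ has none.
2. If $(\mathrm{id}_\Psi,\sigma)$ is an mgu of $E$, where $\Psi,\Phi\vdash\sigma:\Lambda$, then $(\mathrm{id}_\Gamma,\sigma[\theta])$ is an mgu of $E[\theta]$, where $\Gamma,\Phi[\theta]\vdash\sigma[\theta]:\Lambda[\theta]$.

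*Proof.* Let $\Omega\vdash(\gamma,u):(\Gamma,\Lambda[\theta])$. Then $\Omega\vdash(\theta[\gamma],u):(\Psi,\Lambda)$ and $E[\theta][\gamma,u]=E[\theta[\gamma],u]$. This proves part 1, and it gives the first of the following equivalences.

$$\begin{aligned}
(\gamma,u)\text{ unifies }E[\theta]
&\iff(\theta[\gamma],u)\text{ unifies }E\\
&\iff(\theta[\gamma],u)=(\delta,\sigma[\delta,\eta])\ \text{ for some }\Omega\vdash(\delta,\eta):(\Psi,\Phi)\\
&\iff u=\sigma[\theta[\gamma],\eta]\ \text{ for some }\Omega\vdash\eta:\Phi[\theta[\gamma]]\\
&\iff(\gamma,u)\text{ is an instance of }(\mathrm{id}_\Gamma,\sigma[\theta]).
\end{aligned}$$

The second is the definition of an mgu. The third holds because $\delta$ must be $\theta[\gamma]$. The fourth holds because the instances of $(\mathrm{id}_\Gamma,\sigma[\theta])$ are the substitutions $(\gamma,\sigma[\theta[\gamma],\eta])$ with $\eta:\Phi[\theta[\gamma]]$. This proves part 2. ∎

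A splitting tree can now be replayed under any such substitution.

**Lemma 5.** Let $S$ be a splitting tree for $\Phi_0$ over $\Psi$, and let $\Gamma\vdash\theta:\Psi$. A sequent

$$\Gamma,\Phi_0[\theta],\Upsilon;\ \Delta\longrightarrow S[\theta]\{\ell\mapsto Q_\ell\}\in H$$

is derivable by case rules alone from the following sequents, one for each leaf $\ell=(\Phi;s)$:

$$\Gamma,\Phi[\theta],\Upsilon[s[\theta]];\ \Delta[s[\theta]]\longrightarrow Q_\ell\in H[s[\theta]].\tag{3}$$

*Proof.* Attach a sequent of the form (3) to every node $(\Phi;s)$, with the case expression for its subtree as the proof term. At the root this is the sequent to be derived.

At a split with $\Phi=\Phi_1,x{:}A,\Phi_2$, apply $\mathsf{case}$ to $x$ with the prefix $\Gamma,\Phi_1[\theta]$. Since the type of a constant $k$ is closed, the problem to be solved for $k$ is $E_k(x{:}A)[\theta]$. By Lemma 4, it has no unifier if $k$ contributes no child, and otherwise it has the mgu $(\mathrm{id}_\Gamma,\sigma_k[\theta])$. So the rule applies, with one premise for each child. By (1),

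$$\Phi_2[\theta][\sigma_k[\theta]]=\Phi_2[\sigma_k][\theta]\qquad\text{and}\qquad s[\theta][\sigma_k[\theta]]=s[\sigma_k][\theta].$$

Hence the premise for $k$ is the sequent attached to the child $(\Phi_k,\Phi_2[\sigma_k];\,s[\sigma_k])$. ∎

### 5.3 Generating Proofs from Clauses

**Lemma 6.** Let $c$ be a clause, let $0\le i\le m$, and let $\Gamma\vdash\theta:\Theta_i$. Suppose that $\Gamma$ contains $D_j:A_j[\theta]$ for $1\le j\le i$, and that $\Delta$ is a list of assumptions in $\Gamma$ containing $f\in F$. Then

$$\Gamma;\Delta\longrightarrow P^c_i(\theta)\in G(I_0[\theta])$$

has a decreasing derivation.

*Proof.* We use downward induction on $i$, for all $\Gamma$, $\theta$ and $\Delta$.

*Base step.* Let $i=m$. By (M), $\theta$ is a substitution for all of $\Theta$. Therefore

$$\Gamma\vdash O_0[\theta]:\Gamma^O[I_0[\theta]]\qquad\text{and}\qquad\Gamma\vdash c\,\theta\,D_m\cdots D_1:a\,(I_0[\theta])\,(O_0[\theta]),$$

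and $\exists R$ applies.

*Inductive step.* Assume the claim for $i\ge1$, and let $\Gamma$, $\theta$ and $\Delta$ satisfy the hypotheses for $i-1$. Put $N=I_i[\theta]$ and $\rho=I_0[\theta]$. By (M), $\theta$ restricts to a substitution for $\Psi_i$, so $\Gamma\vdash N:\Gamma^I$. By (T) and (2), $N<\rho$.

Apply $\forall L$ to $f$ with witness $N$; this step meets the condition for a decreasing derivation. Then apply $\exists L$. With $\Delta'=\Delta,\,y\in G(N)$, it remains to derive

$$\Gamma,\ \Gamma^O[N],\ D_i{:}\,a\,N\,\Gamma^O;\ \Delta'\longrightarrow T_i[\theta]\{\tau\mapsto P^c_i(\theta,\tau[\theta])\}\in G(\rho).$$

Apply Lemma 5 to $T_i$, taking $\Upsilon$ to be the declaration of $D_i$. Neither $\Delta'$ nor $\rho$ mentions the variables of $\Gamma^O[N]$. So, for each leaf $(\Phi;s)$ carrying $\tau$, we are left with

$$\Gamma,\ \Phi[\theta],\ D_i{:}\,a\,N\,(s[\theta]);\ \Delta'\longrightarrow P^c_i(\theta')\in G(\rho),\qquad\text{where }\theta'=(\theta,\tau[\theta]).$$

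By (F) we have $\Theta_i=\Theta_{i-1},\Xi_i$, so (O) and (1) give $\Gamma,\Phi[\theta]\vdash\theta':\Theta_i$. Since $\theta'$ extends $\theta$, we have $I_0[\theta']=\rho$, $I_i[\theta']=N$, and $A_j[\theta']=A_j[\theta]$ for $1\le j<i$. Moreover,

$$O_i[\theta']=O_i[\tau][\theta]=s[\theta],$$

so $D_i$ has type $A_i[\theta']$. The induction hypothesis now gives a decreasing derivation of the remaining sequent. ∎

### 5.4 Correctness of the Proof Generation

**Theorem 7.** Let $a:\Pi\Gamma^I.\Pi\Gamma^O.\mathsf{type}$ be any family in $\Sigma$ that is totality checked without contexts and lemmas (Definition 2). Then the term $P$ produced by the proof generation algorithm satisfies

$$\cdot\,;\cdot\longrightarrow P\in\forall\Gamma^I.\,\exists\Gamma^O.\,\exists D{:}\,a\,\Gamma^I\,\Gamma^O.\,\top$$

in $\mathcal M_2$, as presented in Section 4.

*Proof.* After $\mathsf{recur}$ and $\forall R$, we must derive

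$$\Gamma^I;\ f\in F\longrightarrow T\{(c,\tau)\mapsto P^c_0(\tau)\}\in G(\Gamma^I).$$

Apply Lemma 5 to $T$, with $\Psi$, $\Gamma$ and $\Upsilon$ empty. At a leaf $(\Phi;s)$ carrying $c$ and $\tau$, condition (I) gives $s=I_0[\tau]$. The sequent left there is therefore

$$\Phi;\ f\in F\longrightarrow P^c_0(\tau)\in G(I_0[\tau]).$$

It has a decreasing derivation by Lemma 6 with $i=0$. Only case rules join these derivations, so the resulting derivation is decreasing. By $(\ast)$, the side condition of $\mathsf{recur}$ holds. ∎

**Remark 8.** The statement of the case rule in [11] also asks that $A$ depend on every variable of the prefix. The proofs there do not impose this, since they put the whole input context in the prefix. The stricter rule is nevertheless satisfied for the trees of [11] if their unifiers have the usual form, as returned by pattern unification [6]. By this we mean two things. A unifier involves only variables of its problem and new variables. Also, each variable that it retains or introduces has a *strict* occurrence in it, one that is applied to distinct bound variables and lies in no argument of a free variable.

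Call a prefix variable *idle* if $A$ does not depend on it. It suffices that the unifiers fix the idle variables and mention them nowhere else, since these can then be moved behind $x$. Input splits are replayed unchanged, so this holds for them.

An output split of [11] is replayed with an mgu $(\mathrm{id},\sigma)$, where $\sigma$ acts on $x$ and $\Gamma_k$. The variables $\Phi$ that it introduces still have strict occurrences in $\sigma$. Let $\pi$ replace the idle variables by fresh copies. Then $(\pi,\sigma)$ is a unifier, so $\sigma=\sigma[\pi,\eta]$ for some $\eta:\Phi[\pi]$. Comparing the two sides at the strict occurrences gives $\eta=\mathrm{id}$. Thus $\sigma=\sigma[\pi]$ and $\Phi=\Phi[\pi]$, and neither mentions an idle variable. The unifier stays most general in the smaller context, because the strict occurrences determine each factoring substitution from the unifier being factored.

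## 6. Conclusions and Future Work

The correctness of Wang and Nadathur's translation follows from one calculation with unifiers, one pass over a splitting tree, and one induction over the premises of a clause. The argument also shows that two of their restrictions on output coverage can be dropped, for the case rule of Section 4. A split may instantiate other output variables, and a leaf may be any instance of the output pattern that fixes the inputs.

We have not treated lemmas or regular worlds, which call for the richer logic $\mathcal M_2^+$ [8]. With regular worlds, a split must also consider parameters from the context. The natural first step would be to extend Lemma 5 to those cases.
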